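# Robust objectives that prefer smaller losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Holland and Ikeda score a regression candidate by an M-estimate of the location of its losses, at a scale estimated from those same losses. We ask whether such an objective always prefers smaller losses, and what it costs to make it do so. With the mean or the median as pivot, no choice of scale function is monotone. With the location itself as pivot, exactly one family is monotone, namely $\chi=|\psi|-\beta$. Under a finite but unknown variance, the best high-confidence error of this family has order $\varepsilon^{1/3}$, where $\varepsilon$ equals $\log(1/\delta)/n$ up to an explicit logarithmic factor. Our main result concerns all monotone re-weighted means whose weights are functions of the distances to the estimate: their optimal error has order exactly $\varepsilon^{2/5}$. Finally, a scale that treats the two sides of the estimate separately gives a monotone objective with sub-Gaussian error.

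## 1 Introduction

Let a candidate $h$ incur losses $l(h;\boldsymbol z_1),\dots,l(h;\boldsymbol z_n)$ on a sample of pairs $\boldsymbol z=(\boldsymbol x,y)$. An objective turns these $n$ numbers into one score. A modest requirement is *monotonicity*: a candidate that does worse on every observation should not get a better score. The empirical risk has this property, as does any M-estimate of location with a convex $\rho$ and a fixed scale.

Under heavy tails, a good fixed scale requires knowledge of the variance. Holland and Ikeda [11] remove this requirement by letting each candidate supply its own scale. A loss then enters the score twice, once directly and once through the scale at which all the other losses are truncated. The second effect can oppose the first, and it can be stronger.

This has consequences for learning. The objective implemented in [11] can prefer a wrong coefficient vector to the true one, with Gaussian inputs and symmetric unimodal noise. Monotonicity is also exactly what is needed for the minimizers of an objective to be weighted least squares fits, which are the only outputs available to the algorithm of [11].

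In this paper we determine which self-scaled objectives are monotone, and how accurate a monotone one can be. Section 2 reviews earlier work. Section 3 derives three scaling rules informally, and section 4 states the results. Section 5 concludes, and the proofs are in the appendices.

## 2 Background and contributions

**Related work** Bickel and Lehmann [3] made monotonicity and affine equivariance the defining properties of a measure of location. Their comparison of L-, R- and M-estimators favoured trimmed means. Bassett [2] studied the same two properties together with 50% breakdown. That an estimated scale can spoil the monotonicity of an M-estimator is a familiar caveat in this literature. We know of no result identifying the scales for which this does not happen. For learning objectives, Holland [10] records that fixed-scale M-locations are monotone, while his location-plus-deviation risks are not.

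A second line of work concerns accuracy. Catoni [6] attains the sub-Gaussian error $\sigma\sqrt{\log(1/\delta)/n}$ with a fixed scale that depends on the standard deviation $\sigma$, and Brownlees et al. [5] minimize the resulting objective. Van Parys and Zwart [16] construct optimal monotone M-estimators, again from a known moment bound. Lee and Valiant [13] attain the sharp constant without knowing $\sigma$.

Closest to our setting is the estimator of Sun [15], which fits location and scale jointly in the manner of Huber's Proposal 2 [12]. Rubtsov [14] recently proved that it is sub-Gaussian, with an asymptotically sharp constant, under a finite variance alone. Our results imply that it is not monotone. Monotonicity and sub-Gaussian error are compatible in general, as the median-of-means shows [7]. The conflict we find is specific to down-weighting observations by their distance from the estimate.

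**Our contributions**

- We classify the monotone objectives among those built from a pivot and a scale function as in [11] (Theorem 6), and show that their optimal error exponent is $1/3$ (Theorem 8).
- We show that the optimal exponent is $2/5$ over all monotone distance-weighted means, with matching bounds that include the logarithmic factor (Theorem 7).
- We give a one-sided variant of Proposal 2 that is monotone and sub-Gaussian, and is uniformly accurate over linear models without a variance bound (Theorem 10 and Corollary 11).

## 3 Scaling without losing the order

**The objective** Write $l=(l_1,\dots,l_n)$ for the losses of a candidate, and let $\psi=\rho'$ be odd and increasing with $\psi(\infty)=1$. The score in [11] is the solution $t$ of

$$\sum_{i=1}^n\psi\Big(\frac{l_i-t}{s}\Big)=0,\qquad s=\inf\Big\{s'>0:\sum_{i=1}^n\chi\Big(\frac{l_i-\gamma}{s'}\Big)\le 0\Big\}.\tag{1}$$

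Here $\chi$ is even, and the pivot $\gamma$ is the mean or the median of the losses. We also allow the *self pivot* $\gamma=t$, which gives the simultaneous estimates of [12]. In each case the first sum in (1) is a function $g(v)$ of the deviations $v=(l_1-t,\dots,l_n-t)$, which we abbreviate to $l-t$.

*Example 1* (Preferring a wrong coefficient). The experiments in [11] use the Gudermannian $\psi$, the mean pivot, and $\chi(u)=\operatorname{sign}(|u|-1)$. Let $y=\boldsymbol w_0^T\boldsymbol x+\epsilon$, with standard Gaussian inputs and independent noise. For a suitable mixture of two centred Normal laws as noise, $\boldsymbol w_0$ does not minimize the population objective (Appendix C). Yet under symmetric unimodal noise, the loss at any $\boldsymbol w$ is stochastically larger than the loss at $\boldsymbol w_0$ [1]. The same is therefore true of every monotone score. ■

**Deriving monotone scales** Take the self pivot, and set

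$$u_i=|v_i|/s,\qquad a_i=\psi(u_i),\qquad e_i=u_i\psi'(u_i),\qquad D=\sum_i\operatorname{sign}(v_i)\,e_i .$$

Suppose the scale is fixed by an equation $\Phi(a_1,\dots,a_n)=0$ whose partial derivatives are $c_i\ge0$. If we raise a coordinate $v_j\ge0$, then

$$da_i=-e_i\,d\log s+I\{i=j\}\,\psi'(u_j)\,dv_j/s.$$

Solving $\sum_i c_i\,da_i=0$ for $d\log s$ gives

$$\frac{\partial g}{\partial v_j}=\frac{\psi'(u_j)}{s}\left(1-\frac{c_jD}{\sum_i c_ie_i}\right).\tag{2}$$

We need the bracket to be positive wherever $g=0$. The simplest way is to make all the $c_i$ equal. With a tuning parameter $k>0$, this gives

$$\boxed{\ \sum_i a_i=k.\ }\tag{I}$$

This rule measures dispersion by a truncated first moment, which turns out to be inefficient. A better rule gives extra weight to far points, but only as much as (2) allows. For $0<\tau\le1$ and $\nu=1/(1+\tau)$, define

$$\varphi(a)=\frac{(1+\tau)a^2}{a+\tau},\qquad f(Q)=\begin{cases}k+\nu Q+k(k/Q)^{\nu},&0<Q\le k,\\ (2+\nu)k,&Q\ge k.\end{cases}$$

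The sum of the $\varphi(a_i)$ is a soft count of the far points, and the rule is

$$\boxed{\ \sum_i a_i=f\Big(\sum_i\varphi(a_i)\Big).\ }\tag{II}$$

Both rules see only the distances $|v_i|$. Our last rule also uses the signs. Proposal 2 fixes the sum of all the $a_i^2$, and we fix the larger of its two one-sided parts:

$$\boxed{\ \max\Big\{\sum_{v_i>0}a_i^2,\ \sum_{v_i<0}a_i^2\Big\}=k.\ }\tag{III}$$

**Computing the score** Each rule is a monotone equation in $s$. Write $S=S(v)$ for its solution and $g(v)=\sum_i\psi(v_i/S)$. We will see that $t\mapsto g(l-t)$ changes sign exactly once, so two nested bisections compute the score.

## 4 Analysis of order and accuracy

We fix definitions in 4.1, identify the monotone objectives in 4.2, find their optimal errors in 4.3, and treat rule (III) in 4.4.

### 4.1 Preliminaries

**Helper functions** Throughout, $\psi$ is odd and continuously differentiable, with $\psi'>0$. We normalize its argument and its value so that $\psi'(0)=\psi(\infty)=1$, and assume

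$$\psi(u)(1-\psi(u))\le u\psi'(u)\le\psi(u),\qquad u>0.\tag{3}$$

All three strictly convex choices of $\rho$ listed in Appendix A of [11] satisfy (3); see our Appendix A.

The function $\chi$ is even, non-decreasing on $\mathbb R_+$ and continuous at $0$, with $\chi(0)<0<\chi(\infty)$. If $\chi$ is unbounded, we also take it to be continuous and strictly increasing on $\mathbb R_+$. Every example in [11] qualifies. Inequalities between vectors are coordinatewise, and $n\ge2$.

**Definition 2** (Monotone objective). A function $T:\mathbb R^n\to\mathbb R$ is *monotone* if $l\le l'$ implies $T(l)\le T(l')$. A function $g$ *determines* $T$ if

$$\operatorname{sign}g(l-t)=\operatorname{sign}(T(l)-t)\quad\text{for all } l \text{ and all } t\notin\{l_1,\dots,l_n\}.$$

The second condition says that the estimating equation defines the score unambiguously. It makes $T$ translation equivariant. For the mean and median pivots it holds automatically whenever the scale is positive.

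**Definition 3** (Distance-weighted mean). We call $T$ a *distance-weighted mean* if it is determined by

$$g(v)=\sum_{i=1}^n\alpha_i(|v_1|,\dots,|v_n|)\,v_i$$

for some permutation-equivariant map $\alpha:(0,\infty)^n\to[0,\infty)^n$.

Each weight may depend on all the distances, and no continuity or scale equivariance is assumed. The weights $\psi(u_i)/u_i$ of [11], taken about the estimate, are of this form for any scale that is a symmetric function of the distances.

**Evaluation** For $0<\delta<1$, let $\operatorname{err}(T)$ be the infimum of all $\Delta$ such that

$$\mathbf P\{|T(X_1,\dots,X_n)-\mathbf EX|>\Delta\,\operatorname{sd}(X)\}\le\delta$$

for independent copies of every $X$ with finite variance. Our lower bounds use bounded laws, which can be shifted to give non-negative losses.

### 4.2 Existence of monotone objectives

We first record why monotonicity matters for re-weighting algorithms. The positive half is the standard scalarization argument for convex multi-objective problems.

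**Proposition 4** (Reach of re-weighting). *Let $T$ be translation equivariant. Consider squared loss in a linear model with a convex parameter set $\mathcal W$. If $T$ is monotone, then every minimizer of $T(l(\boldsymbol w))$ on $\mathcal W$ minimizes $\sum_i\alpha_il_i(\boldsymbol w)$ for some non-zero $\alpha\ge0$. If $T$ is not monotone, there is a data set, with $\mathcal W=[0,1]$, on which no weighted least squares fit minimizes $T$.*

**Lemma 5** (Validity of the three rules). *Let $k<n-1$ in rule (I), and $3k<n-1$ in rules (II) and (III). Each rule determines a monotone, affine equivariant objective, denoted by $T_{\rm I}$, $T_{\rm II}$ and $T_{\rm III}$ respectively. The first two are distance-weighted means.*

Only rule (I) has the form (1), and within that form there is no alternative.

**Theorem 6** (Classification). *Fix $\psi$, $\chi$ and one of the three pivots. Equation (1) determines a monotone objective on samples with distinct entries, for all large $n$, if and only if the pivot is the self pivot and*

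$$\chi=c\,(|\psi|-\beta)\quad\text{for some } c>0 \text{ and } 0<\beta<1.$$

*In every other case, for every large $n$ there are vectors $v\le v'$, each with distinct non-zero entries, such that $g(v)>0>g(v')$.*

### 4.3 The statistical price

In this subsection $c$ and $C$ denote positive absolute constants, and

$$C\log n\le\log(1/\delta)\le cn,\qquad \lambda:=\frac{\log(1/\delta)}{n},\qquad\varepsilon:=\frac{\lambda}{\log(1/\lambda)}.\tag{4}$$

Some restriction to high confidence is necessary, since for fixed $\delta$ the sample mean has error of order $n^{-1/2}$. Our main result is the following.

**Theorem 7** (The exponent 2/5). *Under (4), every monotone distance-weighted mean, even one chosen with knowledge of $n$ and $\delta$, satisfies*

$$\operatorname{err}(T)\ge c\,\varepsilon^{2/5}.$$

*Conversely, rule (II) with $k=n\varepsilon^{4/5}$ and $\tau=\varepsilon^{1/10}$ satisfies $\operatorname{err}(T_{\rm II})\le C\varepsilon^{2/5}$.*

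The exponent arises as follows. About $j=n\varepsilon$ far points can appear by chance with probability $\delta$. To keep the error below $\Delta$, each may pull at most about $\Delta n/j$ times as hard as a typical point. Monotonicity allows this ratio to grow only linearly with the number of far points. Thus $K$ far points have total pull at most about $\Delta nK^2/j^2$, and they are outvoted until $K\approx j/\sqrt\Delta$. Ignoring that many points costs a bias of $\sqrt{K/n}$. Hence $\Delta^2\gtrsim\varepsilon/\sqrt\Delta$.

The family singled out by Theorem 6 does not reach this rate.

**Theorem 8** (The exponent 1/3). *Under (4), we have $\operatorname{err}(T_{\rm I})\ge c\,\varepsilon^{1/3}$ for every $k$. For $k=n\varepsilon^{2/3}$ we have $\operatorname{err}(T_{\rm I})\le C\varepsilon^{1/3}$.*

*Remark 9.* Theorem 7 combines three requirements: monotonicity, an unknown variance, and weights that depend only on distances. Removing any one of them restores the rate $\sqrt\lambda$. Sun's estimator [14, 15] gives up the first, Catoni's [6] the second, and rule (III) the third. ■

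### 4.4 Recovering the sub-Gaussian rate

**Theorem 10** (One-sided scaling). *Let $0<k<n/25$. For every $X$ with finite variance,*

$$\mathbf P\Big\{|T_{\rm III}(X_1,\dots,X_n)-\mathbf EX|>5\operatorname{sd}(X)\sqrt{k/n}\Big\}\le4e^{-k/6}.$$

The proof compares the random scale with a fixed one, and so extends to a whole model.

**Corollary 11.** *Let $\mathcal H$ be the linear predictors on $\mathbb R^d$, with squared loss. Suppose that each loss has a finite variance $\sigma_h^2$, and write $L_\mu(h)$ for its mean. There is an absolute constant $C$ such that, if $C(d\log n+\log(1/\delta))\le k<n/25$, then with probability at least $1-\delta$,*

$$|T_{\rm III}(l(h))-L_\mu(h)|\le5\sigma_h\sqrt{k/n}\quad\text{for all }h\in\mathcal H.$$

*On this event, any minimizer $\widehat h$ satisfies $L_\mu(\widehat h)\le L_\mu(h)+5(\sigma_h+\sigma_{\widehat h})\sqrt{k/n}$ for all $h\in\mathcal H$.*

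## 5 Concluding remarks

A self-scaled objective can be made to prefer smaller losses, at a cost that depends on what the scale may use. The optimal exponent is $1/3$ for a single even scale function, $2/5$ for an arbitrary function of the distances, and $1/2$ once signs are available.

Rule (II) serves to show that the lower bound is sharp. Rule (III) is the natural choice in practice, since it keeps $\rho$ and changes only the scaling step. We have not optimized constants, and we do not give an efficient global minimizer of these non-convex objectives. It would be interesting to know whether a monotone scaling rule of similar simplicity can attain the sharp constant of [13, 14].

## References

[1] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176.

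[2] Bassett, G. W. (1991). Equivariant, monotonic, 50% breakdown estimators. *The American Statistician*, 45(2):135–137.

[3] Bickel, P. J. and Lehmann, E. L. (1975). Descriptive statistics for nonparametric models II. Location. *Annals of Statistics*, 3(5):1045–1069.

[4] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[5] Brownlees, C., Joly, E., and Lugosi, G. (2015). Empirical risk minimization for heavy-tailed losses. *Annals of Statistics*, 43(6):2507–2536.

[6] Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4):1148–1185.

[7] Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics*, 44(6):2695–2725.

[8] Giné, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 37(4):503–522.

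[9] Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148.

[10] Holland, M. J. (2020). Learning with risks based on M-location. *arXiv:2012.02424*.

[11] Holland, M. J. and Ikeda, K. (2017). Robust regression using biased objectives. *Machine Learning*, 106:1643–1679.

[12] Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35(1):73–101.

[13] Lee, J. C. H. and Valiant, P. (2021). Optimal sub-Gaussian mean estimation in $\mathbb R$. In *62nd IEEE Symposium on Foundations of Computer Science*.

[14] Rubtsov, B. (2026). Finite-sample bounds for mean estimation with an estimated scale. *arXiv:2612.09049*.

[15] Sun, Q. (2021). Do we need to estimate the variance in robust mean estimation? *arXiv:2107.00118*.

[16] van Parys, B. P. G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. *arXiv:2606.27899*.

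## A Helper functions and inequalities

**Checking (3)** For the algebraic function $\psi(u)=u/\sqrt{1+u^2}$ we have $u\psi'=\psi(1-\psi^2)$, which gives (3). For $\psi=\tanh$ we have $\psi'=1-\psi^2$, and for the normalized Gudermannian $\psi'=\cos(\pi\psi/2)$. In these two cases $\psi$ is concave on $\mathbb R_+$, so $u\psi'\le\psi\le u$. Together with $\psi'\ge1-\psi$, this gives (3).

**Consequences of (3)** On $\mathbb R_+$, the ratio $\psi(u)/u$ is non-increasing and $\psi(u)/(u(1-\psi(u)))$ is non-decreasing. Both tend to $1$ at zero, so $u/(1+u)\le\psi(u)\le u$. In particular,

$$\psi(u)\ge\tfrac12\min\{u,1\}\quad(u\ge0),\qquad|\psi(u)-u|\le u^2\quad(u\in\mathbb R).\tag{5}$$

For a vector $v$ with positive and negative parts $v^\pm$, define

$$G_\pm(s)=s\sum_i\psi(v_i^\pm/s),\quad V_\pm(s)=\sum_i\psi(v_i^\pm/s)^2,\quad P(s)=\sum_ia_i,\quad Q(s)=\sum_i\varphi(a_i).$$

Then $S\,g(v)=G_+(S)-G_-(S)$. Condition (3) reads $0\le a_i-e_i\le a_i^2$, so $0\le G_\pm'\le V_\pm$. Since $V_-$ is non-increasing, for all $M\ge S$ and $s_0>0$ we obtain

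$$S\,g(v)\le G_+(M)-G_-(s_0)+s_0V_-(S).\tag{6}$$

**The functions in rule (II)** On $[0,1]$ we have $a^2\le\varphi(a)\le\min\{a,2a^2/\tau\}$ and $0\le\varphi'\le1+\tau$. The function $f$ is non-increasing and continuously differentiable. For $Q\le k$,

$$-(1+\tau)\,Qf'(Q)=k(k/Q)^\nu-Q\le f(Q)-2Q.\tag{7}$$

**Tail bounds** Besides Bernstein's inequality, we use three standard bounds for independent copies $Y_i$ of a variable $Y\ge0$ [4, Ch. 2].

- If $Y\le1$ and $n\mathbf EY\le m<b$, then $\mathbf P\{\sum Y_i\ge b\}\le e^{-m}(em/b)^b$ (Chernoff).
- If $Y\le M$ and $\mathbf EY^2\le2$, then $\mathbf P\{\bar Y\ge\mathbf EY+z\}\le\exp\big(-\frac{nz}{2M}\log(1+zM/2)\big)$ (Bennett).
- If $\mathbf EY^2\le2$, then $\mathbf P\{\bar Y\le\mathbf EY-z\}\le\exp(-nz^2/4)$.

## B Proofs of results in the main text

*Proof of Proposition 4.* Let $T$ be monotone and let $\widehat{\boldsymbol w}$ be a minimizer. By translation equivariance, a vector strictly below $l(\widehat{\boldsymbol w})$ in every coordinate has a strictly smaller score. The convex set $l(\mathcal W)+\mathbb R_+^n$ therefore misses the open orthant below $l(\widehat{\boldsymbol w})$. A separating hyperplane supplies $\alpha$.

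Conversely, suppose $l\le l'$ and $T(l')<T(l)$. Shift $l'$ up slightly and then translate both vectors, so that $0<l_i<l_i'$ for all $i$. Take $y_i=\sqrt{l_i}$ and $x_i=\sqrt{l_i}-\sqrt{l_i'}$. Every loss is strictly increasing on $[0,1]$, so every weighted fit is $w=0$. But $w=1$ has a smaller score. □

*Proof of Lemma 5.* Consider vectors with at most one zero entry. In each rule, the left side minus the right side is continuous and strictly decreasing in $s$. It is positive for small $s$, by the restriction on $k$, and negative for large $s$. So $S$ is positive and continuous. The function $g$ is continuous, odd and invariant under positive scaling.

We claim that for vectors with non-zero entries,

$$v\le v',\quad v\ne v',\quad g(v)\ge0\quad\Longrightarrow\quad g(v')>0.\tag{8}$$

Raise one coordinate at a time. Since $g$ is odd, a move within $(-\infty,0]$ reduces by contraposition to a move within $[0,\infty)$. For the latter, it suffices to show that the derivative (2) is positive at every zero of $g$, that is,

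$$c_jD<\sum_ic_ie_i.\tag{9}$$

At such a zero, $v$ has entries of both signs.

For rule (I), all $c_i$ equal $1$, and (9) is immediate. The same holds for rule (II) when $Q\ge k$.

For rule (II) with $Q<k$, we have $c_i=1-f'(Q)\varphi'(a_i)$ and $P=f(Q)$. By (7),

$$1\le c_i\le(P-Q)/Q.$$

Since $g=0$,

$$D=\sum_i\operatorname{sign}(v_i)(e_i-a_i)\le\sum_{v_i<0}a_i^2<Q.$$

Thus $c_jD<P-Q\le\sum_i(a_i-a_i^2)\le\sum_ie_i$, which gives (9).

For rule (III), the move has at most two phases. In the first, the negative side fixes the scale, so $S$ is constant and $g$ increases strictly. In the second, $V_+=k\ge V_-$, and (2) holds with $c_i=a_iI\{v_i\ge0\}$. Use $e_i\le a_ie_i+a_i(1-a_i)$ on the positive side and $e_i\ge a_i(1-a_i)$ on the negative side. At a zero of $g$, this gives

$$D\le\sum_ic_ie_i+g-V_++V_-\le\sum_ic_ie_i.$$

Since $0\le c_j<1$ and the last sum is positive, (9) follows. This proves (8).

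Now set $T(l)=\sup\{t\notin\{l_i\}:g(l-t)>0\}$. By (8) and continuity, $g$ determines $T$ and $T$ is monotone. Equivariance follows from the symmetries of $g$. For rules (I) and (II), take $\alpha_i=a_i/|v_i|$ in Definition 3. □

*Proof of Theorem 6.* Sufficiency is rule (I) with $k=\beta n$. For necessity we construct $v$ and $v'$ in three cases.

**Case 1: the mean pivot, or unbounded $\chi$.** Fix a small $p\in(0,1/8)$ and let $n\ge1/p$. Let $v$ have $\lceil pn\rceil$ distinct entries in $[-2,-1]$, with the others distinct in $[p/4,p/2]$. Each pivot lies in $[-4p,p/2]$, the self pivot being $0$.

All but at most $2pn$ deviations from the pivot are at most $5p$, and the rest are at most $3$. Since $\chi$ is continuous and negative at zero, $s\le1/32$ when $p$ is small enough. By (5),

$$g(v)\ge(1-2p)n\,\psi(8p)-2pn>0.$$

Form $v'$ by raising the largest entry. The other entries sum to at most $-pn/2$. If the new scale satisfies $s\ge16/p$, then (5) gives

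$$g(v')\le1-\frac{pn}{2s}+\frac{4n}{s^2}\le1-\frac{pn}{4s}.$$

It therefore suffices to make $s$ at least $16/p$ and bounded independently of $n$.

If $\chi$ is unbounded, $s$ varies continuously and tends to infinity as the entry is raised. We stop when $s=16/p$.

If $\chi$ is bounded and the pivot is the mean, choose $0<u_0<u_1$ with $\chi(u_0)<0<\chi(u_1)$. Raise the entry until the mean equals $\Gamma=\max\{4,32u_1/p\}$. Then $n-1$ deviations lie in $[\Gamma/2,2\Gamma]$. For large $n$, this gives $\Gamma/(2u_1)\le s\le2\Gamma/u_0$, as required.

**A construction for bounded $\chi$.** After multiplying by a constant, write $\chi=\phi-\beta$, where $\phi(0)=0$, $\phi(\infty)=1$ and $0<\beta<1$. Build a sample from three groups:

- a *probe* $\xi\in(0,\infty)^m$ with distinct entries;
- $F$ distinct entries of order $R$, of which $A$ more are negative than positive, where $A\equiv F\pmod2$;
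- $N=n-m-F$ distinct non-zero entries of order $1/R$.

Put $B=\beta n-F$, and let $R\to\infty$ with everything else fixed. For the self pivot and fixed $s$,

$$\sum_i\chi(v_i/s)\to\sum_i\phi(\xi_i/s)-B.$$

If $0<B<m$, this limit is positive for small $s$ and negative for large $s$. The scale therefore stays in a compact subset of $(0,\infty)$. The same conclusion holds for any pivot that tends to zero.

**Case 2: the median pivot.** Take $m=2$, choose $F$ so that $0<B\le1$, and choose $A\in\{3,4\}$ with the parity of $F$. For large $n$, the median falls within the third group, so it tends to zero.

Use the probe $\xi=(\kappa,2\kappa)$. For large $R$ the scale lies in $[b_1\kappa,b_2\kappa]$, with $b_1,b_2>0$ independent of $\kappa$. Add $1$ to every entry. This leaves the scale unchanged and gives

$$g=\sum_{i=1}^2\psi\big((1+\xi_i)/s\big)+N\psi(1/s)-A+o(1).$$

This is positive for small $\kappa$, since $N>4$, and negative for large $\kappa$, since $A>2$. Two such values of $\kappa$, with a common large $R$, give $v\le v'$.

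**Case 3: the self pivot, with $\phi\ne|\psi|$.** Since $\phi$ is monotone on $\mathbb R_+$ and $\psi$ is continuous, they differ at some continuity point $u_*>0$ of $\phi$. Choose a rational $r$ strictly between $\phi(u_*)$ and $\psi(u_*)$.

Let one probe have all its entries close to $u_*$. Let another have a fraction $r$ of very large entries, and the rest very small. The averages of $(\phi,\psi)$ over these probes are close to $(\phi(u_*),\psi(u_*))$ and $(r,r)$ respectively. For large $m$, we can therefore label them $\xi,\xi'$ so that

$$\sum\phi(\xi_i)+2<\sum\phi(\xi_i'),\qquad\sum\psi(\xi_i')+2<\sum\psi(\xi_i).$$

For every large $n$, choose $B$ strictly between the two $\phi$-sums. Choose $A$, with the required parity, strictly between the two $\psi$-sums. Take $\kappa$ with $\kappa\xi'\ge\xi$, and let $v$ and $v'$ have the probes $\xi$ and $\kappa\xi'$.

For large $R$, the scale of $v$ is at most $1$ and the scale of $v'$ is at least $\kappa$. Hence

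$$g(v)\ge\sum\psi(\xi_i)-A-o(1)>0,\qquad g(v')\le\sum\psi(\xi_i')-A+o(1)<0.\qquad\square$$

*Proof of Theorem 7.* By the choice of constants in (4), we may take $\varepsilon$ and $\delta$ as small, and $n\varepsilon$ as large, as needed. Since $\lambda\le\varepsilon\log(1/\varepsilon)\le2\lambda$,

$$\delta^2\le\varepsilon^{n\varepsilon}\le\delta.\tag{10}$$

For the lower bound, set $j=\lfloor n\varepsilon/8\rfloor\ge2$ and $R=n/j$. Suppose that $\operatorname{err}(T)<\Delta$, where $\sqrt\varepsilon\le\Delta\le10^{-4}$.

**Step 1: a few far points must be discounted.** Let $X=-R$ with probability $R^{-2}$, and otherwise let $X$ be a random sign with mean $4\Delta$. Then $\mathbf EX\ge2\Delta$ and $\operatorname{sd}(X)\le\sqrt2$. Hence $\mathbf P\{T\le0\}\le\delta$.

Consider the event that exactly the first $j$ observations equal $-R$, and the remaining signs sum to at most $5\Delta n$. Since $\Delta n\ge\sqrt n$, Cantelli's inequality shows that this event has probability at least

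$$\tfrac12R^{-2j}(1-R^{-2})^n\ge R^{-3j}>\delta.$$

The last inequality follows from (10), because

$$3j\log(n/j)\le\tfrac38n\varepsilon\log(8/\varepsilon)<\tfrac12n\varepsilon\log(1/\varepsilon).$$

Some sample in the event therefore has $T>0$.

Now consider the distance vector whose first $K$ entries are $R$ and whose other entries are $1$. By permutation equivariance, $\alpha_i|v_i|$ takes one value $A_K\ge0$ on the far entries and one value $B_K\ge0$ on the others. These values do not depend on the signs of the entries. The sample just found has $g>0$, so

$$jA_j<5\Delta n\,B_j.\tag{11}$$

Write $r_K=A_K/B_K$ when $B_K>0$. By (11), $B_j>0$ and $r_j+1\le6\Delta n/j$.

**Step 2: monotonicity limits the growth of $r_K$.** Let $K\ge2$, and suppose that $B_K>0$ and $K(r_K+1)\le n/2$. Choose an integer $m\equiv n-K\pmod2$ with

$$Kr_K<m\le Kr_K+2.$$

Then $1\le m\le n-K$. So there is a sample whose first $K$ entries are $-R$, whose other entries are signs summing to $m$, and whose entry $K+1$ equals $+1$. It has $g=mB_K-KA_K>0$, and hence $T>0$.

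Raise entry $K+1$ to $R$. By monotonicity $T$ stays positive, so

$$(m-1)B_{K+1}-(K-1)A_{K+1}>0.$$

Thus $B_{K+1}>0$ and $(K-1)r_{K+1}<Kr_K+1$. Equivalently,

$$\frac{r_{K+1}+1}{K}<\frac{r_K+1}{K-1}.$$

At $K=j$ the right side is at most $12\Delta n/j^2$. Let $K_*=\lfloor j/(5\sqrt\Delta)\rfloor$. By induction, for $j\le K\le K_*$ we have

$$B_K>0,\qquad K(r_K+1)\le12\Delta nK^2/j^2<n/2.$$

**Step 3: many far points are then outvoted.** The sample with $K_*$ entries equal to $-R$ and all others equal to $1$ has

$$g=B_{K_*}(n-K_*-K_*r_{K_*})>0.$$

By symmetry and monotonicity, $T>0$ on every sample in $\{-R,1\}^n$ with at most $K_*$ far entries.

Let $X=-R$ with probability $p=K_*/(2n)$, and $X=1$ otherwise. Markov's inequality gives $\mathbf P\{T>0\}\ge1/2>\delta$. Since $pR\ge2$, we have $\mathbf EX\le-pR/2$, while $\operatorname{sd}(X)\le2R\sqrt p$. Therefore

$$\Delta^2\ge\frac p{16}\ge\frac{j}{320\,n\sqrt\Delta}\ge\frac{\varepsilon}{5120\sqrt\Delta}.$$

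This fails for $\Delta=\varepsilon^{2/5}/32$, which lies in the permitted range when $\varepsilon$ is small. The lower bound follows.

**Upper bound.** We treat rule (II) with $q=2/5$ and, for later use, rule (I) with $q=1/3$. In both cases $k=n\varepsilon^{2q}$.

A constant $X$ is estimated exactly, so by equivariance we may assume $\mathbf EX=0$ and $\operatorname{sd}(X)=1$. Let $\Delta\in(0,1]$ not be an atom of $X$, and put $v_i=X_i-\Delta$. Then $\mathbf Ev_i^2\le2$. Set

$$M=640\,\varepsilon^{q-1},\qquad s_0=\varepsilon^{-q},\qquad z=20M\varepsilon=12800\,\varepsilon^q.$$

Each of the following statements fails with probability at most $\varepsilon^{2n\varepsilon}\le\delta^2$.

1. $P(M)\le n\varepsilon^{1-q}/40$. The mean is at most $2n/M$, which is one eighth of the threshold. Chernoff's bound gives failure probability at most $\exp(-n\varepsilon^{1-q}/40)$.
2. For rule (II), $Q(M)\le20n\varepsilon$. The mean is at most $4n/(\tau M^2)\le n\varepsilon^{11/10}$, and Chernoff's bound applies again.
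3. $G_+(M)/n\le\mathbf Ev_1^++z$. The mean of the left side is at most $\mathbf Ev_1^+$. The exponent in Bennett's bound is at least $10n\varepsilon(1-2q)\log(1/\varepsilon)$, and $1-2q\ge1/5$.
4. $G_-(s_0)/n\ge\mathbf Ev_1^--3\varepsilon^q$. By (5), the mean of the left side is at least $\mathbf Ev_1^--2\varepsilon^q$. The lower tail bound gives failure probability at most $\exp(-n\varepsilon^{2q}/4)$.

Suppose all four hold. We first check that $S\le M$. For rule (I), this follows from $P(M)\le k$. For rule (II), note that $(1-\nu)\log(1/\varepsilon)\to0$ as $\varepsilon\to0$. Hence

$$f(Q(M))\ge k\Big(\frac{k}{20n\varepsilon}\Big)^{\nu}\ge\frac{n\varepsilon^{3/5}}{40}\ge P(M),$$

and again $S\le M$.

Next, $V_-(S)\le3k$. For rule (I), $V_-(S)\le P(S)=k$. For rule (II), $V_-(S)\le Q(S)$, and if $Q(S)>k$ then $Q(S)\le P(S)=(2+\nu)k$.

Inequality (6) now gives

$$S\,g(v)/n\le-\Delta+z+6\varepsilon^q.$$

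Choose $\Delta$ slightly larger than $12806\,\varepsilon^q$. Then $g(v)<0$, so $T<\Delta$. The same argument applies to $-X$, and the total failure probability is at most $8\delta^2\le\delta$. □

*Proof of Theorem 8.* The upper bound was just proved.

Suppose first that $k\ge n\varepsilon^{2/3}$. Let $X$ be Bernoulli with mean $p=k/(4n)$. With probability at least $1/2$, at most $k/2$ observations equal $1$. In that case, for every $0<t<1$ the positive deviations contribute less than half of the sum in (I), so $g(l-t)<0$. Thus $T_{\rm I}\le0$, and

$$\operatorname{err}(T_{\rm I})\ge\sqrt p\ge\varepsilon^{1/3}/2.$$

Suppose instead that $k<n\varepsilon^{2/3}$, and that $\operatorname{err}(T_{\rm I})<\Delta:=\varepsilon^{1/3}/320$. Then (11) holds, and reads

$$j\,\psi(R/S)<5\Delta n\,\psi(1/S).$$

If $S>R$, then (5) and $\psi(u)\le u$ give $n/(2S)<5\Delta n/S$, which is false. If $S\le R$, rule (I) gives $\psi(1/S)\le2k/n$, and so $j/2<10\Delta k$. This contradicts $j\ge n\varepsilon/16$. □

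*Proof of Theorem 10.* Normalize $X$ as before. Choose $\Delta\in(5\sqrt{k/n},1]$ that is not an atom, and set $v_i=X_i-\Delta$, $M=2\sqrt{n/k}$ and $Y_i=\psi(v_i/M)$. By $|\psi(u)|\le|u|$ and (5),

$$n\mathbf EY_1^2\le k/2,\qquad n\mathbf EY_1\le-n\Delta/M+k/2<-2k.$$

By the Chernoff and Bernstein inequalities, the statements

$$\sum_iY_i^2\le k,\qquad\sum_i(Y_i-\mathbf EY_i)\le k\tag{12}$$

fail with probabilities at most $e^{-k/6}$ and $e^{-3k/7}$ respectively.

The first statement implies $S\le M$. Rule (III) gives $V_-(S)\le k$. Taking $s_0=M$ in (6), we obtain

$$S\,g(v)\le M\Big(\sum_iY_i+k\Big)<0,$$

so $T_{\rm III}<\Delta$. Let $\Delta$ decrease to $5\sqrt{k/n}$, and repeat the argument for $-X$. □

*Proof of Corollary 11.* Let $\mathcal F$ consist of the functions $\boldsymbol z\mapsto\psi((l(h;\boldsymbol z)-t)/M)$ whose second moment is at most $\varsigma^2=k/(2n)$. Membership of a point in a subgraph is decided by one quadratic inequality in the $d+2$ parameters $(\boldsymbol w,t,M)$. So $\mathcal F$ has VC-subgraph dimension $O(d)$ [9]. Both $\mathcal F$ and the class of its squares therefore have uniform $L_2$ covering numbers at most $(C/r)^{Cd}$ at radius $r$.

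Consider any class bounded by $1$, with such covering numbers and with second moments at most $\varsigma^2$. By [8, Prop. 2.1] and Talagrand's inequality [4, Ch. 12], with probability at least $1-\delta/2$ all its centred sums are at most

$$C\big(\sqrt{n\varsigma^2\Lambda}+\Lambda\big),\qquad\Lambda=d\log(C/\varsigma)+\log(2/\delta),$$

in absolute value. Under the assumption on $k$, this bound is at most $k/2$. Hence (12) holds for all members of $\mathcal F$ and their negatives at once.

The preceding proof now applies to every $h$ with $\sigma_h>0$, choosing $t$ different from the observed losses. If $\sigma_h=0$, the loss is constant on the support of the data distribution, and the claim is immediate. □

## C Two-component example

Here we verify Example 1. Let $Z$ be standard Normal. By continuity, there is a $p\in(0,1/2)$ with

$$p+(1-p)\,\mathbf P\{Z^2>2(1-p)\}=1/2.$$

Let $J$ be an independent Bernoulli variable with mean $1-p$, and put $l_\eta=(J+\eta)Z^2$. For $\eta>0$, the pivot is $\gamma_\eta=1-p+\eta$, and the scale $s_\eta$ is the median of $|l_\eta-\gamma_\eta|$. Write $\theta_\eta$ for the population objective.

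**The scale falls quickly** The number $b_\eta=\gamma_\eta-s_\eta$ solves

$$\mathbf P\{l_\eta<b\}+\mathbf P\{l_\eta>2\gamma_\eta-b\}=1/2,$$

whose left side increases in $b$. Let $\eta\downarrow0$. At $b=K\eta$, the left side tends to $1/2-p\,\mathbf P\{Z^2>K\}<1/2$. At any fixed small $b>0$, its limit exceeds $1/2$. Thus $b_\eta\to0$ and $b_\eta/\eta\to\infty$. With $s_0=1-p$, this means

$$s_\eta\to s_0,\qquad(s_0-s_\eta)/\eta\to\infty.$$

**The location follows** Let $\Psi(t,s,\eta)=\mathbf E\,\psi((l_\eta-t)/s)$. Let $\theta_0>0$ solve $\Psi(\theta_0,s_0,0)=0$, and put $U=(l_0-\theta_0)/s_0$ and $u_0=\theta_0/s_0$.

On $(0,\infty)$, let $\pi$ be the law of $U$ minus the law of $-U$. The variable $l_0$ has an atom at zero and a strictly decreasing density elsewhere. So $\pi$ is negative on $(0,u_0]$ and positive on $(u_0,\infty)$. Also $\int\psi\,d\pi=0$.

For the Gudermannian, $\psi'(u)$ is proportional to $1/\cosh(au)$ for some $a>0$. The function $\omega(u)=u\psi'(u)/\psi(u)$ is strictly decreasing, because

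$$\frac1{\omega(u)}=\int_0^1\frac{\cosh(au)}{\cosh(aru)}\,dr.$$

Therefore

$$\mathbf E\,U\psi'(U)=\int(\omega(u)-\omega(u_0))\,\psi(u)\,d\pi(u)<0,$$

which says that $\partial_s\Psi(\theta_0,s_0,0)>0$. Since $\psi$ is Lipschitz and $l_\eta=l_0+\eta Z^2$, there are constants $c,C>0$ such that, for small $\eta>0$,

$$\Psi(\theta_0,s_\eta,\eta)\le-c(s_0-s_\eta)+C\eta<0.$$

Hence $\theta_\eta<\theta_0$, while $\theta_\eta\to\theta_0$ as $\eta\downarrow0$. We can thus choose $0<\eta_0<\eta_1$ with $\theta_{\eta_1}<\theta_{\eta_0}$.

Finally, take the noise to be $\sqrt{J+\eta_0}\,Z$. The loss at $\boldsymbol w$ then has the law of $l_\eta$ with $\eta=\eta_0+\|\boldsymbol w-\boldsymbol w_0\|^2$. Every $\boldsymbol w$ at distance $\sqrt{\eta_1-\eta_0}$ from $\boldsymbol w_0$ has a strictly smaller population objective than $\boldsymbol w_0$.
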